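\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ee}{\mathbf e}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}

\title{Stability Without Strata: Smale's Conjecture Holds for All Powers of a Semialgebraic Ordering Cone Exactly When the Cone Is Polyhedral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Smale's approach to multiobjective optimization, a critical point is stable if improving curves that start near it cannot move away. The stratification conjecture of this theory asserts that, for an open and dense set of smooth mappings on a compact manifold, the stable points form a union of strata of the critical set. Let $K$ be a closed, convex, pointed semialgebraic cone with interior. We show that the conjecture holds for all the ordering cones $K^r$ if and only if $K$ is polyhedral. The main result is the failure in every other case. For large $r$, and domains of suitable dimension, there is a nonempty open set of mappings whose stable set is not even a countable union of submanifolds. Indeed, any recursively enumerable set of rationals in $[0,1]$ occurs persistently as the set of unstable points along an arc of critical points. The same happens for the Loewner order on large symmetric matrices, where stability of rational points is undecidable for one fixed polynomial mapping.
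\end{abstract}

\section{Introduction}

\subsection{Vector optimization and stability}
In vector optimization, the values of a mapping $u:W\to T$ into a finite dimensional vector space are compared by means of a cone $C\subset T$. A point $x'$ \emph{dominates} $x$ if $u(x')-u(x)\in C$. Throughout, an \emph{ordering cone} is closed, convex and pointed, and has nonempty interior. Manifolds have no boundary, and smooth means $C^\infty$.

The positive orthant gives the Pareto order. If $r$ criteria are each compared through a cone $K$, then $C=K^r$. A round $K$ arises when a change must be beneficial for all weights in an ellipsoid. The cone of positive semidefinite matrices gives the Loewner order, which is used to compare covariances. The following notions are due to Smale \cite{S73,S75} for the orthant, and make sense for any $C$.

\begin{definition}[Critical and stable points]
Let $u:W\to T$ be smooth. A $C^1$ curve $\gamma$ is \emph{admissible} if $(u\circ\gamma)'\in\Int C$ everywhere. The \emph{critical set} $\theta$ consists of the points $x$ at which the image of $Du(x)$ misses $\Int C$. A point $x\in\theta$ is \emph{stable} if for each neighborhood $V$ of $x$ all admissible curves starting close enough to $x$ remain in $V$. The stable points form the set $\theta_S$.
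\end{definition}

We call $x$ a \emph{local optimum} if no nearby point with a different value of $u$ dominates it. It is a \emph{strict} local optimum if no other nearby point dominates it.

\subsection{The need for a stratification}
The singular continuation method of Lovison \cite{L} approximates $\theta$ by a simplicial complex and then cuts out the part that represents $\theta_S$. This presupposes that $\theta_S$ has the kind of structure that a mesh can reproduce.

A \emph{stratification} of a closed set is a finite partition into connected submanifolds with two properties. The frontier of each stratum is a union of strata of lower dimension, and a submanifold transversal to a stratum at a point is transversal to all strata near that point. The statement needed is recorded in \cite{L} as a conjecture for the orthant. It belongs to Smale's program, and we refer to it by his name.

\begin{conjecture}[Smale's conjecture for the cone $C$]\label{conj}
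For every compact manifold $W$ there is an open and dense set of mappings $u\in C^\infty(W,T)$ for which $\theta$ has a stratification in which $\theta_S$ is a union of strata.
\end{conjecture}

For the orthant, de Melo \cite{M1} stratified $\theta$, and \cite{L} reports the conjecture as known for two and three objectives \cite{M2,W75}. Wan \cite{W77,W78} proved that generically the local Pareto optima are described by a semialgebraic condition on a finite jet, and are therefore Whitney stratified. An account of this work is given in \cite{LP}.

\subsection{The range of validity of the conjecture}
One might expect transversality to give the conjecture for every semialgebraic cone. We show that it does not.

\begin{theorem}[Dichotomy]\label{A}
Let $K\subset\R^m$ be a semialgebraic ordering cone. Conjecture \ref{conj} holds for all the cones $K^r$, $r\ge1$, if and only if $K$ is polyhedral.
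\end{theorem}

Call an ordering cone \emph{curved} if near some point its boundary is a smooth hypersurface with nonzero second fundamental form. Our main result is the following.

\begin{theorem}[Persistent universality]\label{B}
Let $E\subset\Q\cap[0,1]$ be recursively enumerable. Consider either of these settings.
\begin{enumerate}
\item[(i)] $C=K^r$ and $n=mr+c$, where $K\subset\R^m$ is curved, $c\ge0$ is an integer, and $r$ is sufficiently large in terms of $K,E,c$.
\item[(ii)] $C$ is the cone of positive semidefinite $\mu\times\mu$ matrices, $\mu$ is sufficiently large in terms of $E$, and $n$ is suitably chosen.
\end{enumerate}
Then for every compact $n$--manifold $W$ there is a nonempty open set $\mathcal U\subset C^\infty(W,T)$ with the following property. For each $u\in\mathcal U$ there is a smooth embedded arc $p:[0,1]\to W$, contained in $\theta$, such that
\[
p(a)\in\theta_S\iff a\notin E\qquad\text{for all }a\in[0,1].
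\]
No point of the arc is a local optimum.
\end{theorem}

For $E=\Q\cap[0,1]$ the stable points of the arc are exactly the irrational ones, and no small perturbation of $u$ changes this.

The closest results known to us concern differential equations. Arnold \cite{A} and Il'yashenko \cite{I} showed that Lyapunov stability admits no algebraic, respectively analytic, criterion. Their examples are degenerate equilibria, which a generic vector field does not have. Here the complication cannot be removed from an individual mapping, because additional criteria supply the parameters of an unfolding. Our escaping curves make infinitely many turns near their initial point, as in the Fuller phenomenon, whose persistence in optimal control is due to Kupka \cite{K}. Detecting integers with periodic functions is an idea familiar from Richardson's work \cite{R}.

Section 2 treats polyhedral cones. The argument there follows the plan of Wan's and adds the identification of $\theta_S$ with the set of local optima. We include it to complete the dichotomy, and claim no priority for it. Theorem \ref{B} is proved in Sections 3--5.

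\section{The global analysis framework for polyhedral cones}

\begin{theorem}[$\theta_S$ is a union of strata]\label{C}
Conjecture \ref{conj} holds for every polyhedral ordering cone, in particular for the Pareto order with any number of objectives. On the open and dense set obtained, $\theta_S$ is the set of local optima.
\end{theorem}

\subsection{A criterion of finite order}
Write $C=\{v:\xi_i(v)\ge0\text{ for all }i\}$, with finitely many nonzero linear forms $\xi_i$, and let $n=\dim W$. Germs and jets are taken at $0\in\R^n$ and have value $0$.

We use Tougeron's theorem that finite contact determinacy holds in general (\cite{T}; see also \cite[Ch.~III]{G}). Given $n$ and $p$, for all large $k$ there is an algebraic set of $k$--jets of germs $\R^n\to\R^p$, of codimension greater than $n$ and invariant under changes of coordinates, with this property: if the $k$--jet of a smooth germ $h$ lies outside it, then every $\R^p$--valued monomial of degree $k-1$ can be written as $Dh\cdot\alpha+\sum_jh_j\beta_j$, with smooth vector germs $\alpha,\beta_j$.

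Apply this to the projections of a germ $h:\R^n\to T$ to $T/\bigcap_{i\in I}\ker\xi_i$, for all nonempty index sets $I$, with a common $k\ge2$. Call a $k$--jet \emph{good} if it avoids all the resulting exceptional sets. The remaining jets form an invariant algebraic set of codimension greater than $n$. If $h$ has a good jet, then for some $c_0>0$ and all small $y$
\begin{equation}\label{good}
|\xi\circ Dh(y)|+\max_{i\in I}|\xi_i(h(y))|\ge c_0|y|^{k-1}
\end{equation}
for every $I$ and every unit form $\xi$ in the span of $\{\xi_i\}_{i\in I}$. To see this, apply $\xi$ to the expressions of the monomials.

\begin{lemma}\label{ascent}
Let $P$ be a polynomial mapping with a good $k$--jet, and let $f_i=\xi_i\circ P$. If $y\ne0$ is small and $f_i(y)\ge-|y|^{2k}$ for all $i$, then there is a unit vector $v$ with $Df_i(y)v>|y|^{2k-1}$ for all $i$.
\end{lemma}

\begin{proof}
By the minimax theorem, $\max_{|v|\le1}\min_iDf_i(y)v$ is the minimum of $|\sum\lambda_iDf_i(y)|$ over the standard simplex. Suppose the lemma fails. Curve selection \cite{BCR} gives analytic curves $y(s)$ and $\lambda(s)$, the latter in the simplex, with $y(0)=0$ and such that for small $s>0$
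\[
\rho:=|y(s)|>0,\qquad g_i(s):=f_i(y(s))\ge-\rho^{2k},\qquad\Big|\sum\lambda_iDf_i(y)\Big|\le\rho^{2k-1}.
\]
Since $s|y'|=O(\rho)$, we have $\sum\lambda_i\,sg_i'=O(\rho^{2k})$. Each $g_i$ is analytic and vanishes at $0$. Either it is positive for small $s>0$, and then $sg_i'\ge g_i/2$, or both $g_i$ and $sg_i'$ are $O(\rho^{2k})$. Hence $\lambda_ig_i=O(\rho^{2k})$ for every $i$.

Let $I=\{i:g_i=O(\rho^k)\}$. For $i\notin I$ we get $\lambda_i=O(\rho^k)$. So $I$ is nonempty, and $\xi=\sum_{i\in I}\lambda_i\xi_i$ stays away from zero, as one sees by evaluating it at an interior point of $C$. Moreover $\xi\circ DP(y)=O(\rho^k)$. This contradicts \eqref{good}.
\end{proof}

\begin{proposition}[Finite order criterion]\label{crit}
Let $u$ be a smooth germ with a good $k$--jet, let $P$ be its Taylor polynomial of degree $4k$, and put
\[
S(P)=\{y\ne0:\ \xi_i(P(y))\ge-|y|^{4k}\text{ for all }i\}.
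\]
If $0\notin\overline{S(P)}$, then $0$ is a strict local optimum and lies in $\theta_S$. Otherwise $0$ is neither a local optimum nor a point of $\theta_S$.
\end{proposition}

\begin{proof}
Every small $y\neq0$ with $u(y)\in C$ lies in $S(P)$. By Lemma \ref{ascent} such a point is not critical, because $Du-DP=O(|y|^{4k})$.

If $0\notin\overline{S(P)}$, then $0$ is a strict local optimum, and hence critical. No point of a small sphere about $0$ dominates $0$. By compactness, no point of that sphere dominates any point close enough to $0$. Admissible curves starting there cannot reach the sphere, so $0$ is stable.

Now let $0\in\overline{S(P)}$. Take a small $y\in S(P)$ and the vector $v$ of Lemma \ref{ascent}, and set $y_1=y+\varepsilon|y|^{2k-1}v$. For a small fixed $\varepsilon>0$, Taylor's formula gives
\[
\xi_i(u(y_1))\ge\tfrac\varepsilon2|y|^{4k-2}-O(|y|^{4k})>0 .
\]
Thus there are points $y_1$ arbitrarily near $0$ with $u(y_1)\in\Int C$, and $0$ is not a local optimum.

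Fix a small closed ball $V$ about $0$. The points of $V$ that dominate $y_1$ form a compact set. It omits $0$, so it contains no critical point. A partition of unity gives a smooth vector field $X$ off $\theta$ with $Du\cdot X\in\Int C$. The orbit of $y_1$ is admissible. As long as it lies in $V$ it stays in that compact set, where $\xi_1\circ u$ grows along it at a rate bounded below by a positive constant. Hence it leaves $V$, and $0\notin\theta_S$.
\end{proof}

\subsection{The stratification}
\begin{proof}[Proof of Theorem \ref{C}]
In the space of $4k$--jets consider the critical jets, the jets that are not good, and the good jets $P$ with $0\notin\overline{S(P)}$. These three sets are semialgebraic by the Tarski--Seidenberg theorem. They are invariant under changes of coordinates in $\R^n$, the last one by Proposition \ref{crit}. The canonical semialgebraic Whitney stratification of the jet space compatible with them is therefore invariant. It induces a Whitney stratification of $J^{4k}(W,T)$.

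By Thom's transversality theorem and Whitney's condition (a), the mappings $u$ with $j^{4k}u$ transversal to all strata form an open and dense set. For such $u$ all jets are good, by the codimension bound. The components of the preimages of the strata form a finite Whitney stratification of $W$ satisfying the frontier condition \cite[Chs.~I--II]{G}. The set $\theta$ is a union of strata, and so is $\theta_S$ by Proposition \ref{crit}. That proposition also gives the last assertion.
\end{proof}

\begin{remark}
Lemma \ref{ascent} rests on the fact that an analytic curve which starts at the vertex of a polyhedral cone, and stays in it, is initially increasing. This fails for the round cone $\{v_1,v_3\ge0,\ 2v_1v_3\ge v_2^2\}$. For $t>0$ the curve $(t,t^2/2,ct^3)$ lies in this cone when $c\ge1/8$, but its velocity does so only when $c\ge1/6$. The next section exploits this gap.
\end{remark}

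\section{Translation of differential inequalities into criteria}
From now on $K\subset\R^m$ is curved. Fix $e\in\Int K$, and write $\ee=(e,\dots,e)$ in any power of $\R^m$.

Near a curved boundary point $e_1$, write $K$ as an epigraph over its tangent hyperplane in a transversal direction $e_3$. Choose a tangent vector $e_2$ on which the second fundamental form is nonzero. We obtain a smooth function $\varphi$ near $e_1$ such that locally $K=\{\varphi\ge0\}$, and
\begin{equation}\label{phi}
\varphi(e_1+\alpha e_2+\beta e_3)=\beta-L(\alpha),\qquad L(0)=L'(0)=0,\quad L''(0)>0 .
\end{equation}

\subsection{One criterion imposes one inequality}
We use variables $(t,x)\in\R\times\R^d$. For $t>0$ put $\sigma=x/t$ and $\tau=\log t$. Along a curve $x(t)$, a prime denotes $d/dt$ and a dot denotes $d/d\tau=t\,d/dt$. If $x$ is Lipschitz and $x(0)=0$, then $\sigma$ and $\dot\sigma=x'-\sigma$ are bounded.

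Let $G(\sigma)$ and $F(t,\sigma)$ be polynomials. Let $A\ge5$ be an integer bounding their degrees in $\sigma$. Denote by $Z_0,Z_1,Z_2$ the Taylor polynomials of degree $A+3$ at $0$ of $\int_0^tL$, $L'$ and $1/L''$, respectively. Define
\begin{align}
\omega&=Z_2(t)\,t^A\big[F(t,x/t)+(A+1)G(x/t)+t^2\big],\notag\\
\zeta&=-t^{A+1}G(x/t),\notag\\
V_{G,F}&=t\,e_1+\Big(\frac{t^2}2+\omega\Big)e_2+\big(Z_0(t)+Z_1(t)\,\omega+\zeta\big)e_3 .\label{V}
\end{align}
This is a polynomial mapping $\R\times\R^d\to\R^m$ vanishing at the origin.

\begin{lemma}[Basic identity]\label{basic}
Along any Lipschitz curve $x(t)$ with $x(0)=0$ we have, for almost all small $t>0$, that $V_{G,F}'=e_1+O(t)$ and
\[
\varphi(V_{G,F}')=t^A\Big[F(t,\sigma)-\frac{d}{d\tau}G(\sigma)+t^2\Big]+O(t^{A+3}).
\]
\end{lemma}

\begin{proof}
We have $\omega=O(t^A)$, $\omega'=O(t^{A-1})$ and $\zeta'=-t^A[(A+1)G+\dot G]$. Also
\[
V_{G,F}'=e_1+(t+\omega')e_2+(Z_0'+Z_1\omega'+Z_1'\omega+\zeta')e_3,
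\]
which is $e_1+O(t)$. Expanding $L(t+\omega')$ at $t$ in \eqref{phi} gives
\[
\varphi(V'_{G,F})=(Z_0'-L(t))+(Z_1-L'(t))\,\omega'+Z_1'\omega+\zeta'+O(\omega'^2).
\]
The first two terms are $O(t^{A+3})$. So is the last, since $2A-2\ge A+3$. Finally $Z_1'Z_2=1+O(t^3)$, so
\[
Z_1'\omega+\zeta'=t^A[F-\dot G+t^2]+O(t^{A+3}).\qedhere
\]
\end{proof}

Thus a single curved criterion enforces the inequality $\dot G\le F$, up to a tolerance that decays as $\tau\to-\infty$.

\subsection{A system that recognizes $E$}
\begin{proposition}[Polynomial model]\label{model}
Let $E\subset\Q\cap[0,1]$ be recursively enumerable. There are integers $d,q\ge1$ and $B\ge2$, and polynomial mappings $U_a:\R\times\R^d\to(\R^m)^q$ with $U_a(0)=0$, depending affinely and nonconstantly on $a$, with the following properties. The $2d$ mappings $(3t\pm x_i)e$ are among the $q$ blocks of $U_a$, and for every $a\in[0,1]$:
\begin{enumerate}
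\item[(a)] If $a\in E$, there is a smooth curve $x(t)$, $0<t\le t_0$, with $x=O(t)$, $x'=O(1)$ and
$\frac d{dt}U_a(t,x(t))\in t^{B-1}\ee+K^q$.
\item[(b)] If a Lipschitz curve $x:[0,t_0]\to\R^d$, with $t_0>0$ and $x(0)=0$, satisfies
$\dist\big(\frac d{dt}U_a(t,x(t)),K^q\big)=O(t^B)$ almost everywhere, then $a\in E$.
\item[(c)] $U_a(t,0)\in t^B\ee+K^q$ for small $t>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Ma}, every recursively enumerable set of tuples of nonnegative integers is a projection of the set of nonnegative integer zeros of an integer polynomial. So there is an integer polynomial $H$ with
\[
E=\{k_1/k_2:\ (k_1,\dots,k_l)\in\mathbb Z_{\ge0}^l,\ k_2\ge1,\ H(k_1,\dots,k_l)=0\}.
\]
For $E=\Q\cap[0,1]$ one can simply take $H=k_1+k_3-k_2$.

The state is $\sigma=(\delta,\kappa_1,\dots,\kappa_l,\rho_0,\dots,\rho_l)\in\R^{1+l}\times\mathbb C^{1+l}=\R^d$. Consider the equations
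\begin{equation}\label{ode}
\dot\delta=0,\qquad\dot\kappa_j=0,\qquad\dot\rho_0=\mathrm i\delta\rho_0,\qquad\dot\rho_j=\mathrm i\kappa_j\rho_j,
\end{equation}
and the polynomial constraints
\begin{gather}
\delta\ge t,\label{pos}\\
\kappa_j\ge0,\qquad\kappa_2\ge\delta,\qquad\kappa_1=a\kappa_2,\qquad\delta^{\deg H}H(\kappa/\delta)=0,\label{dio}\\
|\rho_0|^2=1,\qquad\delta^2|\rho_j-1|^2\le|\rho_0-1|^2,\label{gear}
\end{gather}
where $1\le j\le l$. Together they form a finite list of inequalities $\dot G\le F$. A real equation counts as two inequalities, and a constraint has $G=0$. Choose one integer $A$ for the whole list and put $B=A+4$. The blocks of $U_a$ are the corresponding mappings $V_{G,F}$ and the mappings $(3t\pm x_i)e$. The parameter $a$ enters only through $\kappa_1=a\kappa_2$, affinely and nonconstantly.

(a) Let $k_1,\dots,k_l$ witness $a\in E$. Put
\[
\delta=1/\max_jk_j,\qquad\kappa_j=\delta k_j,\qquad\rho_0=\exp(\mathrm i\delta\tau),\qquad\rho_j=\rho_0^{k_j}.
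\]
Then \eqref{ode}--\eqref{gear} hold for $t\le\delta$, since $|\rho_0^{k_j}-1|\le k_j|\rho_0-1|$. All real coordinates of $\sigma$ and $\dot\sigma$ have modulus at most $1$. So $x=t\sigma$ has $|x_i'|\le2$, which settles the blocks $(3t\pm x_i)e$. For the other blocks, Lemma \ref{basic} gives $\varphi(V'_{G,F})\ge t^{A+2}/2$ for small $t$. As $\varphi$ is Lipschitz and $B-1=A+3$, it follows that $V'_{G,F}-t^{B-1}e\in K$ for small $t$.

(b) The hypothesis gives $\varphi(V'_{G,F})\ge-O(t^B)$. By Lemma \ref{basic}, $\sigma=x/t$ satisfies all of \eqref{ode}--\eqref{gear} with errors $O(t^2)$. Integrating $\dot\delta=O(\exp 2\tau)$ from $\tau=-\infty$, we get $\delta=\delta_*+O(t^2)$ for a constant $\delta_*$. Then \eqref{pos} gives $\delta_*\ge t-O(t^2)$, so $\delta_*>0$.

As a function of $\tau$, the curve $\sigma$ is bounded and Lipschitz. So a sequence of translates $\sigma(\cdot+\tau_\nu)$, with $\tau_\nu\to-\infty$, converges locally uniformly on $\R$. The limit is an exact solution of \eqref{ode} on all of $\R$. It has $\delta=\delta_*$ and satisfies \eqref{dio} and \eqref{gear} exactly.

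Along this solution $\rho_0=1$ at two times that differ by $2\pi/\delta_*$. By \eqref{gear}, every $\rho_j$ equals $1$ at both times. Hence the numbers $k_j=\kappa_j/\delta_*$ are integers, and \eqref{dio} says that they witness $a\in E$.

(c) This is clear for the blocks $(3t\pm x_i)e$. For the others, \eqref{phi} and \eqref{V} give
\[
\varphi\big(V_{G,F}(t,0)/t\big)=L''(0)\big(\tfrac16-\tfrac18\big)t^2+O(t^3).
\]
Therefore $V_{G,F}(t,0)/t-t^{B-1}e\in K$ for small $t>0$.
\end{proof}

\section{Persistence}
The mappings $U_a$ are very degenerate, and a perturbation destroys them. We now place them inside a larger problem, from which they cannot be removed. The coefficients of the polynomial become decision variables and, at the same time, new criteria. One further criterion makes it costly to change them.

\subsection{The unfolded problem}
Fix the data of Proposition \ref{model} and an integer $s\ge0$. Put $N=2B$, and let $D\ge N$ bound the degrees of the $U_a$. Write $z=(t,x,w)\in\R^{1+d+s}$. The variables $w\in\R^s$ serve only to adjust the dimension of the domain.

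Let $T=Y\times T'$, where $T'=(\R^m)^{q+1}\times\R^b$. Let $\mathcal P$ be the space of polynomial mappings $\R^{1+d+s}\to T'$ of degree at most $D$ that vanish at $0$. Suppose that an ordering cone $C\subset T$, an ordering cone $C_Y\subset Y$ and a vector $e_Y\in Y$ satisfy:
\begin{enumerate}
\item[(H1)] If $(\eta,v,\beta)\in C$, then $\eta\in C_Y$ and $v\in K^{q+1}$.
\item[(H2)] For every $R>0$ there is $S>0$ such that $(e_Y,v,\beta)\in\Int C$ whenever $v\in S\ee+K^{q+1}$ and $|\beta|\le R$.
\item[(H3)] $\dim Y\ge\dim\mathcal P$.
\end{enumerate}
These conditions are checked for our cones in Section 5. Define
\[
\widehat U_a(z)=\big(U_a(t,x),\ (t^N-|w|^2)e,\ 0\big)\in T',
\]
so that $\widehat U_a\in\mathcal P$. By (H3) there is a linear surjection $y\mapsto P_y$ from $Y$ to $\mathcal P$. Choose a subspace $Y_0$ on which it is bijective, and define $y_a^0\in Y_0$ by $P_{y_a^0}=\widehat U_a$. Choose a linear form $\ell$ on $Y$ with $\ell(\eta)\ge2|\eta|$ on $C_Y$. The unfolded problem is the polynomial mapping
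\begin{equation}\label{u0}
u_0:\R^{1+d+s}\times Y\to T,\qquad u_0(z,y)=\big(y,\ P_y(z)-\ell(y)\,(0,e,0)\big).
\end{equation}
Let $\Omega$ be a closed ball centered at the origin whose interior contains the segment $\{(0,y_a^0):0\le a\le1\}$.

\begin{theorem}[Persistence of the model]\label{persist}
Assume (H1)--(H3). For every smooth mapping $u$ sufficiently $C^{D+1}$--close to $u_0$ on $\Omega$ there is a smooth embedded arc $p:[0,1]\to\Int\Omega$ of critical points such that $p(a)$ is stable if and only if $a\notin E$. No $p(a)$ is a local optimum. For $u=u_0$ the arc is $p(a)=(0,y_a^0)$.
\end{theorem}

The proof occupies the next three subsections. Implied constants may depend on $u$ and $a$.

\subsection{The critical arc}
Take $z$ and the $Y$--component of $u$ as new coordinates. This change is $C^{D+1}$--close to the identity. On a slightly smaller ball we then have
\[
u(z,y)=(y,\Phi(z,y)),
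\]
where $\Phi$ is smooth and $C^{D+1}$--close to the second component of $u_0$.

Let $J(y)\in\mathcal P$ be the Taylor polynomial of degree $D$ of $\Phi(\cdot,y)-\Phi(0,y)$ at $z=0$. The restriction of $J$ to $Y_0$ is $C^1$--close to the isomorphism $y\mapsto P_y$. By the inverse function theorem there is a smooth embedded arc $a\mapsto y_a\in Y_0$, close to $y_a^0$, with $J(y_a)=\widehat U_a$. Put $p(a)=(0,y_a)$. Since $D\ge N$,
\begin{equation}\label{taylor}
\begin{split}
\Phi(z,y_a)-\Phi(0,y_a)&=\widehat U_a(z)+O(|z|^{N+1}),\\
\partial_z\Phi(z,y_a)&=\partial_z\widehat U_a(z)+O(|z|^N).
\end{split}
\end{equation}

Fix a linear form $\xi$ on $\R^m$ that is nonnegative on $K$, with $\xi(e)=1$. Let $\psi$ be the scalar function obtained by applying $\xi$ to block number $q+1$ of $\Phi$. For $u_0$ we have $\partial_y\psi(0,y)=-\ell$. So, for $u$ close enough to $u_0$, at all points near $p(a)$
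\begin{equation}\label{cost}
\partial_y\psi\cdot\eta\le-|\eta|\qquad\text{for all }\eta\in C_Y .
\end{equation}
Also $\partial_z\psi(p(a))=0$, by \eqref{taylor}.

Suppose $Du(p(a))$ sent a vector $(z_1,\eta)$ into $\Int C$. By (H1), $\eta\in C_Y$. A nonzero linear form that is nonnegative on $C$ is positive on $\Int C$, so the derivative of $\psi$ along $(z_1,\eta)$ would be positive. This contradicts \eqref{cost}. Hence $p(a)\in\theta$.

\subsection{Escape when $a\in E$}
Take $x(t)$ from Proposition \ref{model}(a), and let
\[
\gamma(t)=\big((t,x(t),0),\ y_a+t^{N+1}e_Y\big).
\]
By \eqref{taylor},
\[
(u\circ\gamma)'=\Big((N+1)t^Ne_Y,\ \frac d{dt}\widehat U_a(t,x(t),0)+O(t^N)\Big).
\]
The first $q+1$ blocks of $\frac d{dt}\widehat U_a$ lie in $t^{N-1}\ee+K^{q+1}$, and its $\R^b$--component is zero. Since $e\in\Int K$, for small $t$ the error term consumes at most half of this margin. After division by $(N+1)t^N$, the vector $(u\circ\gamma)'$ therefore has the form $(e_Y,v,\beta)$, with
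\[
v\in\frac{\ee}{2(N+1)t}+K^{q+1},\qquad\beta=O(1).
\]
By (H2), $\gamma$ is admissible on some interval $(0,t_1]$. It tends to $p(a)$ as $t\to0$, and $\gamma(t_1)\ne p(a)$. So $p(a)$ is not stable.

A similar computation applies, for every $a\in[0,1]$, to the point $((t,0,0),\,y_a+t^{N+1}e_Y)$. The value of $u$ there, minus $u(p(a))$, is
\[
\big(t^{N+1}e_Y,\ \widehat U_a(t,0,0)+O(t^{N+1})\big).
\]
By Proposition \ref{model}(c), the first $q+1$ blocks of $\widehat U_a(t,0,0)$ lie in $t^N\ee+K^{q+1}$. Dividing by $t^{N+1}$ and using (H2), we find that this difference lies in $\Int C$ for small $t>0$. Thus $p(a)$ is never a local optimum.

\subsection{Escape forces $a\in E$}
Assume that $p(a)$ is not stable. We construct a curve as in Proposition \ref{model}(b).

\medskip\noindent\emph{Step 1: points that dominate $p(a)$.}
Let $(z,y)$ be near $p(a)$ and dominate it. Then $\eta=y-y_a\in C_Y$ by (H1), and by \eqref{taylor}
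\begin{equation}\label{incr}
\Phi(z,y)-\Phi(p(a))=\widehat U_a(z)+O(|z|^{N+1})+O(|\eta|).
\end{equation}
For $\psi$ we can use \eqref{cost} on the segment from $(z,y_a)$ to $(z,y)$, and get
\[
0\le\psi(z,y)-\psi(p(a))\le t^N-|w|^2+O(|z|^{N+1})-|\eta|.
\]
Hence $|\eta|+|w|^2=O(|z|^N)$. Applying $\xi$ to the blocks $(3t\pm x_i)e$ in \eqref{incr} now gives
\[
0\le3t\pm x_i+O(|z|^N).
\]
Together these estimates yield $|z|\le(1+3d)\,t+O(|z|^2)$. Consequently there is a closed ball $V$ about $p(a)$ in which every point dominating $p(a)$ satisfies
\begin{equation}\label{horn}
t\ge0,\qquad|z|+|\eta|=O(t),\qquad\Phi^q(z,y)-\Phi^q(p(a))=U_a(t,x)+O(t^N).
\end{equation}
Here $\Phi^q$ denotes the first $q$ blocks of $\Phi$.

\medskip\noindent\emph{Step 2: a limit of escaping curves.}
After shrinking $V$, instability gives admissible arcs in $V$ that start at points tending to $p(a)$ and end on $\partial V$. A subsequence converges in the Hausdorff metric to a compact connected set $\Gamma\subset V$, which contains $p(a)$ and meets $\partial V$.

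Since $C$ is closed, every point of $\Gamma$ dominates $p(a)$, and of any two points of $\Gamma$ one dominates the other. By \eqref{horn}, $t>0$ on $\Gamma\setminus\{p(a)\}$. By connectedness, $t$ takes every sufficiently small positive value on $\Gamma$.

\medskip\noindent\emph{Step 3: polygonal interpolation.}
Choose a small $t_0>0$ and put $t_{j+1}=t_j-t_j^B$. Then $t_j\downarrow0$ and $t_{j+1}/t_j\to1$. Pick $p_j\in\Gamma$ with $t$--coordinate $t_j$, and let $x^j$ be its $x$--coordinate.

Apply $\xi$ to the two blocks of $\Phi$ corresponding to $(3t\pm x_1)e$ and add the results. By \eqref{horn}, the value of this sum at $p_j$ exceeds its value at $p_{j+1}$ by $6t_j^B+O(t_j^{2B})>0$. So $p_{j+1}$ does not dominate $p_j$, and therefore $p_j$ dominates $p_{j+1}$. Using (H1), \eqref{horn} and $N=2B$, we obtain
\begin{equation}\label{quot}
\dist\Big(\frac{U_a(t_j,x^j)-U_a(t_{j+1},x^{j+1})}{t_j-t_{j+1}},\ K^q\Big)=O(t_j^B).
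\end{equation}

Let $x(t)$ be the piecewise linear curve with $x(t_j)=x^j$ and $x(0)=0$. The blocks $(3t\pm x_i)e$ of \eqref{quot} show that its slopes are bounded, and $x^j\to0$ by \eqref{horn}. So $x$ is Lipschitz. The second derivatives of $U_a$ are bounded near $0$. Hence on $(t_{j+1},t_j)$ the derivative $\frac d{dt}U_a(t,x(t))$ differs from the quotient in \eqref{quot} by $O(t_j-t_{j+1})=O(t^B)$.

Proposition \ref{model}(b) now gives $a\in E$. This proves Theorem \ref{persist}.\qed

\section{Applications}

\subsection{Powers of a cone and the Loewner order}
\begin{proof}[Proof of Theorem \ref{B}]
It suffices to verify (H1)--(H3) with $1+d+s+\dim Y=n$. Indeed, we can then identify a chart of $W$ with $\R^n$ and cut off $u_0$ outside a neighborhood of $\Omega$. The mappings close to $u_0$ on $\Omega$, in the sense of Theorem \ref{persist}, form the required open set.

(i) Put $s=m(q+1)+c-1-d$, which is nonnegative because $q\ge2d$. Take
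\[
b=0,\qquad Y=(\R^m)^{r-q-1},\qquad C_Y=K^{r-q-1},\qquad e_Y=\ee .
\]
Then $C=C_Y\times K^{q+1}$, and (H1), (H2) are immediate. The space $\mathcal P$ does not depend on $r$, so (H3) holds for large $r$. The domain has dimension $1+d+s+\dim Y=mr+c$.

(ii) Let $K$ be the cone of positive semidefinite $2\times2$ matrices, with $e$ the identity. It is curved, and \eqref{phi} holds with
\[
e_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad
e_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
e_3=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad
\varphi(v)=v_{22}-\frac{v_{12}^2}{v_{11}},
\]
and $L(\alpha)=\alpha^2$. Take $s=0$. Split a symmetric $\mu\times\mu$ matrix into a diagonal block $\eta\in Y$ of order $\mu-2(q+1)$, a tuple $v$ of $q+1$ diagonal blocks of order $2$, and the remaining entries $\beta$. Let $C_Y$ be the positive semidefinite cone in $Y$, and let $e_Y$ be the identity.

Principal submatrices of a positive semidefinite matrix are positive semidefinite, which is (H1). For (H2), the Schur complement of the block $e_Y$ is at least $S-O(R+R^2)$ times the identity, so it is positive definite for large $S$. Finally, $\dim T'$ and $\dim\mathcal P$ grow linearly in $\mu$, while $\dim Y$ grows quadratically. So (H3) holds for large $\mu$, and we take $n=1+d+\dim Y$.
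\end{proof}

\subsection{Failure of the stratification}
\begin{corollary}\label{wild}
Let $\mathcal U$ be the open set of Theorem \ref{B} for $E=\Q\cap[0,1]$. For every $u\in\mathcal U$, the set $\theta_S$ is not a countable union of compact sets. In particular, it is not a countable union of submanifolds, and it is not homeomorphic to a union of open simplexes of a countable simplicial complex.
\end{corollary}

\begin{proof}
Otherwise $p^{-1}(\theta_S)=[0,1]\setminus\Q$ would be a countable union of closed sets, contrary to Baire's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
If $K$ is polyhedral, so is $K^r$, and Theorem \ref{C} applies. For the converse, by Corollary \ref{wild} it suffices to show that a semialgebraic ordering cone which is not curved is polyhedral.

A dense relatively open part of $\partial K$ is a finite union of connected smooth hypersurfaces \cite{BCR}. If their second fundamental forms vanish, each lies in a supporting hyperplane. So $\partial K$ is covered by finitely many supporting hyperplanes. The intersection of the corresponding open half-spaces is connected, contains $\Int K$ and misses $\partial K$. It therefore equals $\Int K$, and $K$ is polyhedral.
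\end{proof}

\subsection{Undecidability}
\begin{corollary}
There is a polynomial mapping with rational coefficients from some $\R^n$ to a space of symmetric matrices, with the Loewner order, such that no algorithm decides whether a given rational critical point is stable.
\end{corollary}

\begin{proof}
Let $M$ be a recursively enumerable set of positive integers that is not recursive, and let $E=\{1/j:j\in M\}$. In case (ii) above, $\widehat U_a$ has rational coefficients as a polynomial in $(a,z)$. We may choose $y\mapsto P_y$ and $Y_0$ rational, and $\ell=2\operatorname{tr}$ with the Frobenius norm on $Y$. Then $u_0$ has rational coefficients, and $p(1/j)=(0,y^0_{1/j})$ is a rational critical point computable from $j$. By Theorem \ref{persist} it is stable exactly when $j\notin M$.
\end{proof}

For the same mapping, criticality and local optimality are decidable by Tarski's theorem. The difficulty lies entirely in the dynamical notion of stability.

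\section{Conclusions and perspectives}
For polyhedral orders, and generic smooth mappings on compact manifolds, the stable critical points are the local optima and form a union of strata. This is the structure on which singular continuation relies. For high powers of any other semialgebraic ordering cone, both conclusions fail on open sets of mappings. Improving processes can then be trapped at points that are not optimal, and no simplicial complex has the topology of the stable set.

\subsection{The number of criteria}
The unfolding uses a coordinate for every coefficient of the polynomial model, so $r$ and $\mu$ are very large. We have not tried to minimize them. In setting (ii), the domain has smaller dimension than the target. Our results do not decide the conjecture for a given curved cone with $r=1$. The case of a single Lorentz cone seems the natural one to examine next.

\subsection{The size of the irregular part}
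The irregular behavior has been located on an arc of highly degenerate critical points. For curved cones we do not know whether $\theta_S$ is generically stratified outside a subset of $\theta$ of large codimension. Such a result would describe how much of $\theta_S$ a mesh can still represent.

\end{document}
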